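# Small Stepsizes Do Not Guarantee Convergence of the Decentralized Matrix Completion Algorithm D-LMaFit

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we show by rank-two examples that D-LMaFit, the decentralized matrix completion algorithm of Lin and Ling, cannot be made globally convergent by reducing its stepsize $\alpha$. When the agents start from different copies of the public matrix, these copies can settle into a stable rotation instead of a consensus. For every connected network and almost every positive semidefinite mixing matrix $W$, we give a fully observed matrix with a rotating solution that is attracting for $\alpha<(1+\lambda_2(W))/6$ and unstable above this value. On complete graphs with uniform weights and $L=12,16,20,\dots$ agents, the completion itself can fail. For a fixed, uniquely completable matrix and every sufficiently small $\alpha$, an open set of initializations leads to a limit that fits all observations, has rank four, and has relative error close to $1/2$. Under a particular independent random initialization, the probability of this failure tends to one as $L$ grows.

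**Keywords** Decentralized algorithm · Matrix completion · Dynamic average consensus · Counterexample

**Mathematics Subject Classification** 90C26 · 15A83 · 39A30

## 1 Introduction

In decentralized matrix completion, the columns of a partially observed low-rank matrix are divided among the agents of a network. The centralized algorithm LMaFit [11] nearly fits this setting, since only one of its updates needs a network-wide average. Lin and Ling [4] replace this average by one step of the EXTRA recursion [8] and call the result D-LMaFit. They prove a privacy theorem and support convergence by experiments, in which D-LMaFit reaches the centralized solution unless the stepsize is too large.

This suggests a natural improvement of their results: for a given network and data matrix, a sufficiently small stepsize should yield consensus and stationarity from almost every initialization. This paper shows that no such theorem holds.

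### 1.1 Our Contributions

After a rescaling of the factors, the stepsize of D-LMaFit survives only as a damping coefficient, so reducing it does not weaken the nonlinearity. The rescaled recursion has exact solutions in which each agent rotates its two factors forever while their product stays fixed. We prove two stability results for these solutions, both for rank two and the standard choice $\widetilde W=(I+W)/2$.

Theorem 4.3 concerns consensus. On every connected network with generic positive semidefinite weights, there is a fully observed matrix whose rotating solution is attracting *below* the sharp threshold $\alpha=(1+\lambda_2)/6$. In this example the local products are still correct.

Theorem 5.4 concerns the completion. On the complete graph with uniform weights, where one mixing step is an exact average, D-LMaFit can converge to almost its zero-filled input. The data do not depend on the small stepsize, and the estimates are uniform in the number of agents. Proposition 5.6 adds that such trajectories exist on this graph for every inexact linear time-invariant consensus filter that is summable and treats the agents alike, though we do not claim their stability.

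The examples use agent-dependent initial copies of the public matrix, which [4] permits. They do not settle the case of a common initial copy.

### 1.2 Related Work

Under a boundedness assumption, accumulation points of LMaFit are stationary [11]. Its decentralization by inexact consensus goes back to [5]. EXTRA converges from every initialization on smooth convex problems when the stepsize is small [8]. Nonconvex guarantees are known for decentralized gradient methods [1], including matrix factorization [14] and matrix sensing [6], and a Stiefel-manifold variant of EXTRA has been applied to matrix completion [3]. These results do not cover the least-squares updates of D-LMaFit. The closest positive result is DeEPCA [13], a tracked power method that uses a common initialization, sign adjustment, and sufficiently many mixing rounds.

Stable disagreement is familiar for coupled oscillators [12]. The closest negative result we know is that of Sidorenko and Thunberg [9], who construct attracting rotations for consensus on spheres over directed graphs. In our examples the weights are symmetric, and the rotation comes from the memory of the consensus step. Section 5 adapts the mean-field response method used to study incoherent oscillator populations [2,10].

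**Notations** We write $\langle\cdot\rangle$ for the average over agents and $\dagger$ for the pseudo-inverse. A real matrix $X=[x_1,x_2]$ with two columns is identified with the complex vector $x_1+\mathrm ix_2$. Thus $\bar X=[x_1,-x_2]$ and, for $c\in\mathbb C$,
$$cX=X\begin{bmatrix}\operatorname{Re}c&\operatorname{Im}c\\-\operatorname{Im}c&\operatorname{Re}c\end{bmatrix}.$$
Transposes, pseudo-inverses and matrix products always refer to the real matrices. A polynomial is *stable* if its roots lie in the open unit disc.

## 2 Problem Statement

A connected network has $L\ge2$ agents and a symmetric stochastic mixing matrix $W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_L>-1$. The matrix $W$ acts on the agent index. Agent $i$ observes the entries $\Omega_i$ of its block of $D=[D_1,\dots,D_L]$. It stores a copy $X_i\in\mathbb R^{N\times K}$ of the public matrix and private matrices $Y_i,Z_i$. Unless stated otherwise, $K=2$ and each $D_i$ has two columns.

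Put $G_i^k=Z_i^k(Y_i^k)^{\mathrm T}$. D-LMaFit starts from $X^0$, $Y^0$, $Z_i^0=P_{\Omega_i}(D_i)$ and $U^0=0$, and iterates
$$X^{k+1}=(W-\alpha I)X^k-U^k+\alpha G^k,\qquad U^{k+1}=U^k+\tfrac12(I-W)X^k,\tag{2.1}$$
$$Y_i^{k+1}=(X_i^{k+1})^\dagger Z_i^k,\qquad Z_i^{k+1}=X_i^{k+1}Y_i^{k+1}+P_{\Omega_i}(D_i-X_i^{k+1}Y_i^{k+1}).\tag{2.2}$$
Eliminating $U$ gives (4.1) and (4.2) of [4] with $\widetilde W=(I+W)/2$. Note that $\langle U^k\rangle=0$ for all $k$.

We look for failures that occur on a nonempty open set of pairs $(X^0,Y^0)$. Such a failure has positive probability under every initialization with an everywhere positive density, for instance independent Gaussian entries.

## 3 Rotating Solutions

### 3.1 Rescaled Recursion

From now on, $X,U,Y$ denote $X/\sqrt\alpha$, $U/\sqrt\alpha$, $\sqrt\alpha\,Y$. This leaves (2.2), $Z_i$ and $X_iY_i$ unchanged, and turns (2.1) into
$$X^{k+1}=(W-\alpha I)X^k-U^k+G^k,\qquad U^{k+1}=U^k+\tfrac12(I-W)X^k.\tag{3.1}$$
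This recursion is meaningful even at $\alpha=0$. For $k\ge1$ it is a map of the state $(X^k,U^k,Z^{k-1})$, and it commutes with multiplication of $(X,U)$ by a unit complex number.

**Lemma 3.1** *Let $Z\in\mathbb R^{N\times2}$ have rank two and put $G_Z(X)=Z(X^\dagger Z)^{\mathrm T}$. Let $X=\beta^{-1/2}ZQ$ with $\beta>0$ and $Q\in O(2)$. Then $XX^\dagger Z=Z$ and $G_Z(X)=\beta X$. Every perturbation of $X$ is uniquely of the form $aX+b\bar X+E$ with $a,b\in\mathbb C$ and $X^{\mathrm T}E=0$, and the differential of $G_Z$ at $X$ is*
$$aX+b\bar X+E\ \longmapsto\ -\beta\bar aX-\beta b\bar X.\tag{3.2}$$

*Proof* The matrices $X$ and $Z$ have the same range, and $ZZ^{\mathrm T}=\beta XX^{\mathrm T}$. Hence, for small $S\in\mathbb R^{2\times2}$,
$$G_Z(X(I+S)+E)=\beta X(I+S)^{-\mathrm T}+O(\|E\|^2).$$
So the differential is $XS+E\mapsto-\beta XS^{\mathrm T}$. Write $S$ as a scaled rotation plus a symmetric traceless matrix. The first part gives $aX$, and transposing it conjugates $a$. The second gives $b\bar X$ and is fixed by transposition. ∎

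### 3.2 Exact Rotations

For $\mu\in(0,2)$ define
$$\beta=\alpha+\mu/2,\qquad w=e^{\mathrm i\omega},\qquad \omega=\arccos(1-\mu/4)\in(0,\pi/3).\tag{3.3}$$
Given $Q_i\in O(2)$, put $\chi_i=\beta^{-1/2}Z_i^0Q_i$ and consider the initialization
$$X_i^0=\frac{1}{w-1}\,\chi_i,\qquad (Y_i^0)^{\mathrm T}=\beta^{-1/2}\Big(1-\frac{1-\mu-\alpha}{w-1}\Big)Q_i.\tag{3.4}$$

**Lemma 3.2** *If every $Z_i^0$ has rank two and $W\chi=(1-\mu)\chi$, then (3.4) gives, for all $k\ge1$,*
$$X^k=w^{k-1}\chi,\qquad U^k=(\bar w-1)X^k,\qquad X_i^kY_i^k=Z_i^k=Z_i^0.$$

*Proof* We have $w+\bar w=2-\mu/2$ and $|w-1|^2=\mu/2$. Substituting (3.4) into (3.1) gives $X^1=\chi$ and $U^1=(\bar w-1)\chi$. Inductively, Lemma 3.1 gives $X_i^kY_i^k=Z_i^k=Z_i^0$ and $G^k=\beta X^k$. Hence $X^{k+1}=(2-\mu/2-\bar w)X^k=wX^k$ and $U^{k+1}=(1-w)X^k=(\bar w-1)X^{k+1}$. ∎

### 3.3 Linearization

In a frame that rotates by $w$ at each step, these solutions are fixed points. By (3.2), the linearizations below split into scalar complex systems
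$$wx^+=(1-\nu-\alpha)x-u+g,\qquad wu^+=u+\tfrac\nu2x,\tag{3.5}$$
where $\nu$ is an eigenvalue of $I-W$ and $g$ is $0$, $-\beta x$ or $-\beta\bar x$. Define
$$p_\nu(z)=(z-1)(z-1+\nu+\alpha)+\nu/2,\qquad q_\nu(z)=p_\nu(z)/(z-1).$$
If $g=-\gamma x$, the eigenvalues of (3.5) are $\bar w$ times the roots of $p_\nu(z)+\gamma(z-1)$. If $g=-\gamma\bar x$, the system is only real-linear. Adjoining the conjugate equations shows that its characteristic polynomial is the monic quartic
$$\Delta_{\nu,\gamma}(\zeta)=p_\nu(\zeta w)p_\nu(\zeta\bar w)-\gamma^2(\zeta w-1)(\zeta\bar w-1).\tag{3.6}$$

## 4 Failure of Consensus on General Networks

### 4.1 Preliminaries

**Assumption 4.1** The eigenvalue $\lambda_2$ is simple, and its eigenvector $v$ has no zero entry.

On every connected graph, this holds for Lebesgue-almost every choice of edge weights [7, Theorems 3.1 and 3.2].

**Lemma 4.2** *Let $0<\mu\le\nu<2$ and $\alpha>0$ satisfy $\beta_\nu:=\alpha+\nu/2\le1$ and $8\alpha+3(\mu+\nu)<8$. Then $p_\nu$ and $p_\nu+\beta(z-1)$ are stable. If $\nu>\mu$, then $\Delta_{\nu,\beta}$ is stable. If $\nu=\mu$, it is $\zeta-1$ times a stable cubic.*

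*Proof* **Step 1:** *The quadratics.* A real monic quadratic is stable if it is positive at $\pm1$ and its constant term is less than $1$. For $p_\nu+\gamma(z-1)$, these three numbers are $\nu/2$, $4-2\alpha-2\gamma-3\nu/2$ and $1-\beta_\nu-\gamma$. The hypotheses give stability for $0\le\gamma\le\beta$.

**Step 2:** *The argument of $q=q_\nu$.* Let $\omega_\nu=\arccos(1-\nu/4)$. Direct substitution gives
$$q(e^{\mathrm i\theta})=\beta_\nu+(\cos\theta-\cos\omega_\nu)\big(1-\mathrm i\cot\tfrac\theta2\big).\tag{4.1}$$
Let $\vartheta(\theta)$ be the continuous argument of (4.1) on $(0,\pi]$ with $\vartheta(0+)=-\pi/2$. Each root of $p_\nu$ lies inside the unit disc and so contributes more than $1/2$ to $\vartheta'$. The pole at $1$ contributes $-1/2$. Hence $\vartheta'>0$, and (4.1) gives $\vartheta(\omega_\nu)=0$ and $\vartheta(\pi)=\pi$.

With $\varphi=\theta-\omega_\nu$, (4.1) and the product-to-sum formulas yield
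$$\operatorname{Re}\big(q(e^{\mathrm i\theta})e^{-\mathrm i\theta/2}\big)=\beta_\nu\cos\tfrac\theta2,\tag{4.2}$$
$$\operatorname{Im}\big(q(e^{\mathrm i\theta})e^{-\mathrm i\varphi}\big)=2\sin\tfrac\varphi2\left[\frac{\cos\omega_\nu\sin(\omega_\nu/2)}{\sin(\theta/2)}+(1-\beta_\nu)\cos\tfrac\varphi2\right].$$
The bracket is positive, so $\sin(\vartheta-\varphi)$ has the sign of $\varphi$. For $\theta\in(0,\pi)$, the numbers $\vartheta$ and $\varphi$ have the same sign and modulus less than $\pi$. Therefore
$$|\vartheta(\theta)|>|\theta-\omega_\nu|\qquad(\theta\in(0,\pi),\ \theta\ne\omega_\nu).\tag{4.3}$$

**Step 3:** *Roots on the unit circle.* Suppose that $\Delta_{\nu,\gamma}(\zeta)=0$ with $|\zeta|=1$ and $0<\gamma\le\beta$. Put $z_1=\zeta w$ and $z_2=\bar\zeta w$. Neither equals $1$, because $p_\nu$ is stable. Hence
$$q(z_1)\overline{q(z_2)}=\gamma^2.$$
The value $\zeta=-1$ is impossible, since $\operatorname{Re}q(-w)=\alpha+3\nu/4+\mu/4-2<-\beta$. The value $\zeta=1$ forces $\nu=\mu$ and $\gamma=\beta$, since $\operatorname{Re}q(w)=\beta+\frac34(\nu-\mu)$.

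In all other cases, $z_1$ and $z_2$ are distinct points at which $q$ has the same argument. By monotonicity, they are $e^{\mathrm i\theta_1}$ and $e^{-\mathrm i\theta_2}$ in some order, with $\theta_1,\theta_2\in(0,\pi)$ and $\vartheta(\theta_1)=-\vartheta(\theta_2)$. Also $\theta_1\ne\theta_2$, because $z_1z_2=w^2\neq1$. Relabel the two angles so that $\theta_2<\omega_\nu<\theta_1$, and put
$$\psi=\vartheta(\theta_1)\in(0,\pi/2),\qquad\theta_\pm=(\theta_1\pm\theta_2)/2.$$
By (4.3), $\psi>\theta_-$. Multiplying (4.2) at $\theta_1$ and at $\theta_2$ gives
$$\gamma^2\big[\cos\theta_++\cos(2\psi-\theta_-)\big]=\beta_\nu^2\big[\cos\theta_++\cos\theta_-\big]>0.$$
Since $0<\theta_-<2\psi-\theta_-<\pi$, we get $\gamma>\beta_\nu\ge\beta$, a contradiction.

**Step 4:** *Continuation in $\gamma$.* The quartic is stable at $\gamma=0$. By Step 3, its roots stay inside the unit disc up to $\gamma=\beta$, except that they may reach $\zeta=1$ at $\gamma=\beta$ when $\nu=\mu$. In that case $q(w)=\beta$, so $1$ is a root. It is simple, because the derivative of $q(\zeta w)q(\zeta\bar w)$ at $1$ is $2\beta^2\vartheta'(\omega)>0$. ∎

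### 4.2 Stepsize Threshold

Define
$$\alpha_*=\min\Big\{\frac{1+\lambda_2}6,\ \frac{1+\lambda_L}2,\ \frac{2+3\lambda_2+3\lambda_L}8\Big\}.$$
This number is positive if $\lambda_2+\lambda_L>-2/3$, and it equals $(1+\lambda_2)/6$ if $W\succeq0$.

**Theorem 4.3** *Let Assumption 4.1 hold, let $F\in\mathbb R^{N\times2}$ have rank two, and let $D_i=v_iF$ be fully observed. Consider the solution of Lemma 3.2 with $\mu=1-\lambda_2$ and $Q_i=I$.*

1. *If $0<\alpha<\alpha_*$, the circle of its phase shifts attracts a nonempty open set of initializations. For these, $\langle X^k\rangle\to0$ while $\|X_i^k\|_{\mathrm F}\to\beta^{-1/2}\|D_i\|_{\mathrm F}>0$.*
2. *For each such $\alpha$, failure of consensus on an open set persists under sufficiently small perturbations of $D$ and of the mixing matrix.*
3. *If $\alpha>(1+\lambda_2)/6$, the circle is unstable.*

*Proof* Here $Z_i^k=D_i$, so the state is $(X,U)$ with $\langle U\rangle=0$. Each $\chi_i$ is a nonzero real multiple of $F$. Hence (3.2) is the same real-linear map for every agent, and the linearization splits along the eigenvectors of $W$ into the systems (3.5).

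Let $\alpha<\alpha_*$. Lemma 4.2 applies to every eigenvalue $\nu>0$ of $I-W$. These modes contribute one eigenvalue $1$, and all their other eigenvalues lie inside the unit disc.

For $\nu=0$ the variable $u$ is absent. The complex-linear systems have eigenvalues of modulus $|1-\alpha|<1$ and $|1-\alpha-\beta|<1$. The remaining system has characteristic polynomial
$$\zeta^2-2(1-\alpha)\cos\omega\,\zeta+(1-\alpha)^2-\beta^2,\tag{4.4}$$
whose value at $1$ is $\frac\mu4(1+\lambda_2-6\alpha)$. This is positive, the value at $-1$ is larger, and the constant term is less than $1$. So (4.4) is stable.

Multiplication by unit complex numbers acts freely near the solution and commutes with the iteration. On the quotient, the solution is therefore a fixed point whose derivative has spectral radius less than $1$. Such a point is attracting, and it persists under perturbations of $D$ and $W$, which preserve the symmetry. The initialization (3.4) reaches it at $k=1$, so nearby initializations enter its basin. Since $\langle v\rangle=0$, Parts 1 and 2 follow.

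If $\alpha>(1+\lambda_2)/6$, then (4.4) has a real root larger than $1$. This proves Part 3. ∎

For example, take two agents with all weights $1/2$ and $D=[F,-F]$. For every $\alpha<1/6$, their copies can stay opposite to each other and turn by about $41.4^\circ$ per iteration.

**Remark 4.4** In Theorem 4.3 the products $X_i^kY_i^k$ still tend to $D_i$, because all agents share one column space. To spoil the completion, the agents must rotate in different column spaces.

## 5 Failure of Matrix Completion

### 5.1 Data Matrix

Let $L$ be even and $W=\mathbf 1\mathbf 1^{\mathrm T}/L$. Define the rank-two matrix $D^*\in\mathbb R^{4\times2L}$ by
$$D_i^*=\begin{bmatrix}1&1\\1&\boxed1\\0&0\\0&0\end{bmatrix}\quad(i\le L/2),\qquad D_i^*=\begin{bmatrix}0&0\\0&0\\1&1\\1&\boxed1\end{bmatrix}\quad(i>L/2).$$
Only the boxed entries are unobserved. This is an easy instance for the centralized algorithm.

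**Lemma 5.1** *The matrix $D^*$ is the only completion of rank at most two. If the rows of $Y^0$ are the two leading right singular vectors of $Z^0$, then LMaFit, which uses $X^{k+1}=Z^k(Y^k)^{\mathrm T}$, recovers every missing entry with error at most $(3/4)^k$.*

*Proof* The fully observed columns span the column space, and this forces the missing entries.

Up to a change of basis in the factors, LMaFit performs the same rank-one iteration on both blocks. Let $\sigma$ be the imputed value, and let the left and right factors of a $2\times2$ block be proportional to $(1,t)$ and $(1,s)$. One step is
$$t=\frac{1+\sigma s}{1+s},\qquad s^+=\frac{1+\sigma t}{1+t},\qquad 1-\sigma^+=\frac{1-t+t^2(1-\sigma)}{1+t^2}.$$
Initially $\sigma=0$ and $s=(\sqrt5-1)/2$. All three variables stay in $[0,1]$, and $1-t\le(1-\sigma)/2$. Hence $1-\sigma^+\le\frac34(1-\sigma)$. ∎

### 5.2 Response of One Agent

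In this section $\mu=1$, $\beta=\alpha+\frac12$ and $w=(3+\mathrm i\sqrt7)/4$. Let $Z_i(\sigma)$ be the observed block of agent $i$ with $\sigma$ in the missing position, and write $Z_i^k=Z_i(\sigma_i^k)$. For $k\ge0$ put
$$s_i^k=(\bar w^kX_i^{k+1},\ \bar w^kU_i^{k+1},\ \sigma_i^k),\qquad m^k=\bar w^k\langle X^{k+1}\rangle.$$
Then $s_i^{k+1}=\Psi(s_i^k,m^k)$, where, for $s=(x,u,\sigma)$ and with the index $i$ dropped,
$$\Psi(s,m)=\Big(\bar w\big(m-\alpha x-u+g(s)\big),\ \bar w\big(u+\tfrac12(x-m)\big),\ \sigma^+\Big).$$
Here $\sigma^+$ is the entry of $xx^\dagger Z(\sigma)$ in the missing position, and $g(s)=Z(\sigma^+)(x^\dagger Z(\sigma))^{\mathrm T}$. Where $x$ has rank two, $\Psi$ is smooth in $s$, $m$, $\alpha$ and the data.

By the computation in Lemma 3.2, for all data near $D^*$ the map $\Psi(\cdot,0)$ has two surfaces of fixed points
$$\Sigma(\phi,\sigma)=(x,(\bar w-1)x,\sigma),\qquad x=\beta^{-1/2}e^{\mathrm i\phi}Z(\sigma)\ \text{ or }\ x=\beta^{-1/2}e^{\mathrm i\phi}\,\overline{Z(\sigma)},\tag{5.1}$$
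with $\sigma$ near $0$. The two halves of the network and these two choices give four *types* $\tau$. The *base point* $s_\tau=(x_\tau,(\bar w-1)x_\tau,0)$ is $\Sigma(0,0)$ at $\alpha=0$ and $D=D^*$. The four vectors $x_\tau$ form a basis of $\mathbb C^4$.

At a base point, with $m=0$, let $A=\partial_s\Psi$, $B=\partial_m\Psi$ and $\Gamma=\partial_sg$. Define real-linear maps of $\mathbb C^4$ by
$$\kappa_0=\Gamma B,\qquad\kappa_j=\Gamma(A-I)A^{j-1}B\quad(j\ge1).$$
Each $\kappa_j$ is the sum of a complex-linear and a conjugate-linear part. Write $z=\zeta w$ and $\tilde z=\zeta\bar w$. At $\alpha=0$, $\nu=1$ and $\gamma=\frac12$, the polynomials of Sect. 3.3 are
$$p(z)=z^2-z+\tfrac12,\qquad p(z)+\tfrac12(z-1)=z(z-\tfrac12),\qquad\Delta(\zeta)=\zeta(\zeta-1)(\zeta^2-\tfrac12\zeta+\tfrac38).\tag{5.2}$$

**Lemma 5.2** *For each type, $\ker(A-I)$ is the tangent plane of (5.1), and it has an $A$-invariant complement $\mathcal S$ on which $A$ has spectral radius less than $1$. The average over the four types of the complex-linear part of $\kappa_j$ is a scalar $\kappa_j^*$, and*
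$$\sum_{j\ge0}\kappa_j^*\zeta^{-j}=(\zeta-1)H(\zeta),\qquad H(\zeta)=\frac{(z-\frac12)(\tilde z-1)}{16\,\Delta(\zeta)}-\frac1{8z}.$$

*Proof* Let $e$ be the coordinate vector of the row containing the missing entry. Let $f$ be the second column of $Z(\sigma)$, and put $R=I-xx^\dagger$. Then $\sigma-\sigma^+=(Re)^{\mathrm T}(Rf)$. Both factors vanish at the base point, since $e$ and $f$ lie in the range of $x_\tau$. Hence $\sigma^+=\sigma$ to first order.

The perturbations that fix $\sigma$ thus form an $A$-invariant subspace, which contains the range of $B$. On this subspace $\Gamma$ is given by (3.2), and the spectrum of $A$ is described by (5.2). So $A$ has the eigenvalue $1$ with algebraic multiplicity two, once from $\sigma$ and once from $\Delta$, and its other eigenvalues lie inside the unit disc. Since $A$ fixes the tangent plane of (5.1) pointwise, the first claim follows.

Now drive the linearized agent from rest by an input $m^k$, and let hats denote generating series in $\zeta^{-1}$. Eliminating $u$ gives
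$$q\hat x=r\hat m+\hat g,\qquad q=\frac{p(z)}{z-1},\qquad r=\frac{z-\frac12}{z-1}.$$
The conjugated sequences obey the same equation with $q,r$ replaced by their values $\tilde q,\tilde r$ at $\tilde z$. Take the input along one basis vector $x_\tau$, and apply (3.2).

- For the two types in the other half of the network, $\hat g=0$.
- For the type with base vector $\bar x_\tau$, we have $g=-x/2$. Hence $\hat g=-r\hat m/(2q+1)=-\hat m/(2z)$.
- For the type $\tau$, the scalar coordinates satisfy $g=-\bar x/2$. Solving the equation together with its conjugate gives
$$\hat g=\frac{\frac14r\,\hat m-\frac12q\tilde r\,\widehat{\bar m}}{q\tilde q-\frac14}.$$

The average of the four coefficients of $\hat m$ is $H$, for every $\tau$. Finally, $(\kappa_j)$ is the sequence of increments of the impulse response $0,\Gamma B,\Gamma AB,\dots$, which accounts for the factor $\zeta-1$. ∎

### 5.3 Stability of the Network Average

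**Lemma 5.3** *The function $\Phi(\zeta)=(\zeta-1)(z-1-H(\zeta))$ has no zero or pole with $|\zeta|\ge1$, and $\Phi(\zeta)/\zeta^2\to w$ as $\zeta\to\infty$.*

*Proof* The limit is immediate. Put $c(z)=z^2-z+\frac18$ and $d(z)=z^3-\frac74z^2+z-\frac18$. By (3.6),
$$\Phi(\zeta)=\frac{c(z)p(z)p(\tilde z)-\frac14d(z)(\tilde z-1)}{z\,\zeta\,(\zeta^2-\frac12\zeta+\frac38)}.$$
The denominator and the sextic $c(z)p(z)p(\tilde z)$ are stable polynomials in $\zeta$. By Rouché's theorem, it suffices to prove $4|c(z)p(z)p(\tilde z)|>|d(z)(\tilde z-1)|$ for $|\zeta|=1$.

With $t=|z-1|^2$ and $\tilde t=|\tilde z-1|^2$, we have
$$4|p(z)|^2=2t^2-2t+1,\qquad64|c(z)|^2=8t^2+40t+1,\qquad64|d(z)|^2=8t^3+30t^2-8t+1.$$
Let $a(t)>0$ be the product of the first two expressions, and let $b(t)\ge0$ be the third. The required inequality is
$$a(t)\,(2\tilde t^2-2\tilde t+1)>b(t)\,\tilde t.\tag{5.3}$$
Expanding gives
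$$a-b=16t^4+2t(28t^2-50t+23),$$
$$4a-5b=(16t-1)+4t^2(4t-3)^2+t(312t^2-466t+176).$$
The quadratics $28t^2-50t+23$ and $312t^2-466t+176$ have negative discriminants.

If $t\ge1/16$, it follows that $a>\frac54b$. Since $2\tilde t^2-2\tilde t+1>\frac45\tilde t$ for all real $\tilde t$, (5.3) holds.

If $t<1/16$, we still have $a\ge b$. Moreover,
$$|\tilde z-1|=|z-w^2|\ge|1-w^2|-\tfrac14=\tfrac{\sqrt7}2-\tfrac14>1.$$
So $\tilde t>1$ and $2\tilde t^2-2\tilde t+1>\tilde t$, which again gives (5.3). ∎

### 5.4 Main Results

For $Q_i\in O(2)$, the matrix $Z_i^0Q_i$ equals $e^{\mathrm i\phi_i}Z_i^0$ or $e^{\mathrm i\phi_i}\overline{Z_i^0}$, according to the sign of $\det Q_i$. Thus $Q_i$ assigns a type and a phase $\phi_i$ to agent $i$. Let $\mathcal I_\tau$ be the set of agents of type $\tau$. We call $(Q_i)$ *$\delta$-balanced* if, for every $\tau$,
$$\Big|\frac{|\mathcal I_\tau|}L-\frac14\Big|\le\delta,\qquad\Big|\frac1L\sum_{i\in\mathcal I_\tau}e^{\mathrm i\phi_i}\Big|\le\delta,\qquad\Big|\frac1L\sum_{i\in\mathcal I_\tau}e^{2\mathrm i\phi_i}\Big|\le\delta.\tag{5.4}$$

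**Theorem 5.4** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $L$ be even, $W=\mathbf 1\mathbf 1^{\mathrm T}/L$, and $\alpha,\delta\in(0,\epsilon_0]$. Let $D$ be entrywise within $\delta$ of $D^*$, with the same observed positions. Let $(X^0,Y^0)$ be entrywise within $\delta$ of (3.4), with $\mu=1$ and $\delta$-balanced $(Q_i)$.*

*Then $Z_i^k$ and $X_i^kY_i^k$ converge geometrically to a common limit $Z_i^\infty$. The matrix $Z^\infty$ agrees with $D$ on every observed entry, and each of its other entries has modulus at most $C\delta$. It has rank four, and*
$$\left|\frac{\|Z^\infty-D\|_{\mathrm F}}{\|D\|_{\mathrm F}}-\frac12\right|\le C\delta.$$

*Proof* All implied constants below are absolute. By Lemmas 5.2 and 5.3, we can fix $0<\rho_0<\rho<1$ such that $A^j|_{\mathcal S}$, $\kappa_j$, and the coefficient of $\zeta^{-j}$ in $\zeta^2/\Phi(\zeta)$ are all $O(\rho_0^j)$.

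**Step 1:** *Local coordinates.* When treating agent $i$, multiply its variables $x,u$ and its input $m$ by $e^{-\mathrm i\phi_i}$. This commutes with $\Psi$. By the inverse function theorem, a state near $s_\tau$ can be written uniquely and smoothly as $s=\Sigma(\eta)+\xi$, with small $\eta\in\mathbb R^2$ and $\xi\in\mathcal S$. Here $\Sigma$ is the surface (5.1) for the actual stepsize and data. Let $\Pi$ project onto $\mathcal S$ along $\ker(A-I)$.

The state does not move when $\xi=0$ and $m=0$. Hence, if $\alpha$, $\delta$, $|s-s_\tau|$ and $|m|$ are at most a small number $\epsilon$, Taylor's formula gives
$$\begin{aligned}\xi^+&=A\xi+\Pi Bm+O\big(\epsilon(|\xi|+|m|)\big),\\ g(s^+)-g(s)&=\Gamma(A-I)\xi+\Gamma Bm+O\big(\epsilon(|\xi|+|m|)\big),\\ s^+-s&=O(|\xi|+|m|).\end{aligned}\tag{5.5}$$

**Step 2:** *Initial values.* By (5.4), $\langle\chi\rangle=O(\delta)$, so $\langle X^0\rangle=O(\delta)$. The first iteration then gives $X_i^1=\chi_i+O(\delta)$ and $U_i^1=(\bar w-1)\chi_i+O(\delta)$. In the coordinates of Step 1, $\xi_i^0=O(\delta)$ and $|s_i^0-s_\tau|=O(\alpha+\delta)$.

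Define $y^k=wm^{k+1}-m^k$. Averaging the recursion and using $\langle U\rangle=0$ gives
$$y^k=\langle g(s^k)\rangle-\alpha m^k.\tag{5.6}$$
Since $g(s_i^0)=\beta\chi_i+O(\delta)$, both $m^0$ and $y^0$ are $O(\delta)$.

**Step 3:** *An equation for the average.* Suppose that the smallness conditions of Step 1 hold for all agents at all times $k<T$. The states at time $T$ are then within $O(\epsilon)$ of the base points, so their coordinates are defined. Put
$$M=\max_{k\le T}\rho^{-k}|m^k|,\qquad\Xi=\max_{i,\ k\le T}\rho^{-k}|\xi_i^k|,\qquad\Lambda=\delta+\epsilon(M+\Xi).$$
Solving the first line of (5.5) gives
$$\xi_i^k=\sum_{j=1}^kA^{j-1}\Pi B(e^{-\mathrm i\phi_i}m^{k-j})+O(\Lambda\rho^k),\qquad\text{so}\qquad\Xi=O(M+\Lambda).\tag{5.7}$$
Insert this into the second line, use $(A-I)\Pi=A-I$, and restore the phase. For $k<T$ we obtain
$$g(s_i^{k+1})-g(s_i^k)=\sum_{j=0}^ke^{\mathrm i\phi_i}\kappa_j(e^{-\mathrm i\phi_i}m^{k-j})+O(\Lambda\rho^k).$$
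The phase cancels in the complex-linear part of $\kappa_j$, and it multiplies the conjugate-linear part by $e^{2\mathrm i\phi_i}$. By (5.4), the $j$th map averages over the agents to $\kappa_j^*+O(\delta\rho_0^j)$. Since $\alpha,\delta\le\epsilon$, (5.6) now gives
$$y^{k+1}-y^k=\sum_{j=0}^k\kappa_j^*m^{k-j}+e^k,\qquad e^k=O(\Lambda\rho^k)\quad(k<T).$$
Up to time $T$, the solution of this causal linear recursion is determined by
$$\Phi(\zeta)\,\hat m=\hat e+\zeta y^0+w\zeta(\zeta-1)m^0,$$
where we set $e^k=0$ for $k\ge T$. The choice of $\rho_0$ and Step 2 therefore give $M=O(\Lambda)$.

**Step 4:** *Closing the induction.* Together with (5.7), this yields $M+\Xi=O(\delta+\epsilon(M+\Xi))$. Fix $\epsilon$ small enough to absorb the last term. Then $M+\Xi=O(\delta)$.

By the third line of (5.5), each agent moves a total distance $O(\delta)$ up to time $T$. Thus $|s_i^T-s_\tau|$ and $|m^T|$ are $O(\alpha+\delta)$, and they are at most $\epsilon$ if $\epsilon_0$ is small enough. By induction, the estimates hold for all $T$.

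It follows that $\xi_i^k$ and $s_i^{k+1}-s_i^k$ are $O(\delta\rho^k)$. Hence $s_i^k$ converges geometrically to a point of (5.1). Its last coordinate is $\sigma_i^\infty=O(\delta)$, because $\sigma_i^0=0$. At this point $xx^\dagger Z_i(\sigma_i^\infty)=Z_i(\sigma_i^\infty)$, so $X_i^kY_i^k$ has the same limit as $Z_i^k$.

Finally, $Z^\infty$ is entrywise within $O(\delta)$ of the zero-filled $D^*$. One block from each half gives an invertible $4\times4$ submatrix. The error estimate follows because $D^*$ has $4L$ entries equal to one, of which $L$ are missing. ∎

**Corollary 5.5** *Let $D=D^*$, $W=\mathbf 1\mathbf 1^{\mathrm T}/L$ and $\alpha,\delta\in(0,\epsilon_0]$.*

1. *If $L\ge12$ is divisible by four, the conclusion of Theorem 5.4 holds on a nonempty open set of initializations.*
2. *If $L$ is even and the agents use (3.4) with $\mu=1$ and independent Haar-distributed $Q_i\in O(2)$, it holds with probability at least $1-40e^{-L\delta^2/4}$.*

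*Proof* For Part 1, give each type $L/4\ge3$ agents with equally spaced phases. All quantities in (5.4) then vanish. For Part 2, apply Hoeffding's inequality to the four type frequencies and to the real and imaginary parts of the eight sums in (5.4). Each of these 20 quantities deviates from its mean by more than $\delta/\sqrt2$ with probability at most $2e^{-L\delta^2/4}$. ∎

With $\delta=L^{-1/4}$ and $L$ large, Part 2 says that D-LMaFit returns its zero-filled input up to entrywise error $O(L^{-1/4})$, with probability tending to one. A stopping rule based only on the residuals or on the changes in $Z_i$ would report success. Centralized LMaFit cannot have such a limit, because its product $XY$ has rank at most two.

The existence of these trajectories is not peculiar to EXTRA. Replace (3.1) by any scheme
$$X_i^k=\sum_{j\ge1}\Big(h_j\big(G_i^{k-j}-\langle G^{k-j}\rangle\big)+h_j'\langle G^{k-j}\rangle\Big),\qquad k\in\mathbb Z,\tag{5.8}$$
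with real, absolutely summable coefficients. It produces exact consensus for all inputs precisely when every $h_j$ is zero.

**Proposition 5.6** *Let $D=D^*$ and let $L$ be divisible by four. The system (2.2), (5.8) has a bounded trajectory with $X_i^kY_i^k=Z_i^k=P_{\Omega_i}(D_i^*)$ for all $i$ and $k$ if and only if some $h_j$ is nonzero.*

*Proof* If all $h_j$ vanish, the agents share one matrix $X^k$. The assembled product then has rank at most two, whereas the zero-filled matrix has rank four.

Otherwise, $h(\lambda)=\sum_jh_j\lambda^j$ is nonconstant and holomorphic in the unit disc, is continuous on its closure, and vanishes at $0$. Let $h_*$ be the largest real number in its image. By the open mapping theorem, $h_*>0$ and $h_*=h(\lambda)$ for some $|\lambda|=1$. Take
$$X_i^k=\pm\sqrt{h_*}\,\lambda^{-k}P_{\Omega_i}(D_i^*),$$
with equally many signs of each kind in each half of the network. Lemma 3.1 gives the required products and $G_i^k=X_i^k/h_*$. Hence $\langle G^k\rangle=0$, and the right side of (5.8) equals $h(\lambda)G_i^k=X_i^k$. ∎

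**Remark 5.7** The constant $\epsilon_0$ is not computed, and Theorem 5.4 is proved only for uniform weights on the complete graph. The high-probability statement concerns the initialization (3.4), whose scale in the original variables depends on $\alpha$. For Gaussian initialization we obtain a positive failure probability, with no lower bound on its size.

## 6 Conclusion

In this paper, we show that inexact consensus gives D-LMaFit attractors that LMaFit does not have, and that reducing the stepsize does not remove them. With rank-two data and agent-dependent initial copies, they prevent consensus on every connected network with generic positive semidefinite weights, and they prevent completion on suitable complete graphs with uniform weights. A convergence theorem for small stepsizes must therefore restrict the initialization or the problem instances, or modify the algorithm. Whether a common initial copy of the public matrix is enough remains open.
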